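\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}_\Delta}
\DeclareMathOperator{\sech}{sech}

\title{On the Sign and Size of Within-Motif Dependence\\ in the Free Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the free energy model for transcription factor binding, nucleotides are drawn from an i.i.d.\ background and contribute additively to the log-odds of binding, yet the positions of a bound site are dependent. We ask whether this dependence can be positive, with favorable nucleotides tending to occur together, and by how much. With no bound on the energies, every pattern of interaction among a fixed set of positions can be approximated in a long enough motif. Suppose instead that the energies at each position differ by at most $\Delta$, in units of $RT$. For all $\Delta$ below an absolute constant, which we do not compute, the supremum of the odds ratio between two positions, over all widths, energies and concentrations, is exactly
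\[
\Omega(\Delta)=\prod_{n\ge1}\coth^8\frac{(2n-1)\pi^2}{\Delta}.
\]
This value is exact for every $\Delta$ if the remaining positions follow the match/mismatch model with penalty $\Delta$, and it is always correct within a factor of 16. As $\Delta\to0$, the shortest motif with a positively dependent pair has width asymptotic to $e^{2\pi^2/\Delta}/(4\pi^2)$ for a uniform DNA background.
\end{abstract}

\section{Introduction}

The DNA sites bound by a transcription factor (TF) resemble one another, and their common pattern is called a motif. A weight matrix describes a motif one position at a time. Collections of real sites, however, often show dependence between positions (e.g., Bulyk et al., 2002; Zhou and Liu, 2004). Such dependence need not come from a physical interaction between nucleotides. In the free energy model (FEM) the binding energy is additive (Berg and von Hippel, 1987; Gerland et al., 2002), but the probability of binding saturates, and this nonlinearity couples the positions (Berg et al., 2004). In a comparison of the two models, Zhou (2010) pointed out that the FEM may therefore explain some of the observed dependence, and reported significant pairwise $\chi^2$-tests for five TFs.

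To judge this explanation one must know which dependence the FEM can produce. Two groups of results bear on the matter. The first predicts a negative sign: a favorable nucleotide at one position reduces the need for one elsewhere. This is known as explaining away (Wellman and Henrion, 1993). It holds in a logistic model with two causes (Jiang and Ding, 2017, Result 2), and it is related to the negative association of independent log-concave variables given their sum (Joag-Dev and Proschan, 1983). The second group shows why the prediction may fail for a motif. Unobserved causes can change the sign (Druzdzel and Henrion, 1993). The tail function of a sum of bounded variables with unequal weights is log-concave only up to a shift by one step (Keller and Klein, 2019, Lemma 1.13), and lattice oscillations can survive the addition of continuous noise (Bobkov and Marsiglietti, 2019).

These results leave some basic questions open. Can additive binding make two favorable nucleotides occur \emph{together} more often than by chance? How strong can the effect be if the width of the motif is unrestricted? How long must a motif be before the effect appears at all? We have not found these questions in the literature.

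In this article we show that the answers are governed by $\Delta$, the largest energy difference between two nucleotides at one position. Our main result is that, for all sufficiently small $\Delta$, the supremum of the odds ratio is a quotient of Jacobi theta functions, $\Omega(\Delta)\approx1+16e^{-2\pi^2/\Delta}$. In comparison, log-concavity up to a shift controls the log odds ratio only to order $\Delta$. The article is organized as follows. Section~\ref{sec:model} defines the model and the odds ratio. Section~\ref{sec:theory} treats in turn unrestricted energies, the match/mismatch model, general bounded energies and the critical width. Numerical values are given in Section~\ref{sec:num}, and Section~\ref{sec:disc} discusses what remains open. The longer proofs are in the Appendices. Nothing is specific to DNA: the results describe the cases of any logistic model with i.i.d.\ categorical predictors.

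\section{Models}\label{sec:model}

Let $\mathcal I=\{1,\dots,J\}$, $J\ge2$, be the alphabet, and fix a background distribution $\bm\theta_0$ on $\mathcal I$ with positive entries. Write $\sigma(x)=1/(1+e^{-x})$. For a smooth function $f$ and $a,b>0$, define
\[
D_{ab}f(u)=f(u)+f(u+a+b)-f(u+a)-f(u+b)=\int_0^a\!\!\int_0^b f''(u+x+y)\,dy\,dx .
\]

\subsection{The free energy model}

In an FEM of width $w$ (Zhou, 2010, Section 2.2), the letters $X_1,\dots,X_w$ are i.i.d.\ from $\bm\theta_0$, and the binding indicator $Y$ satisfies
\[
P(Y=1\mid\bm X)=\sigma\{h(\bm X)\},\qquad h(\bm X)=\beta_0+\sum_{i=1}^w\beta_{iX_i}.
\]
Here $-\beta_{ij}$ is the energy of letter $j$ at position $i$ in units of $RT$, and $\beta_0$ contains the log concentration of the TF. We call $\max_j\beta_{ij}-\min_j\beta_{ij}$ the \emph{gap} of position $i$.

\subsection{Odds ratios}

Choose two positions, labeled 1 and 2 without loss of generality, and letters $j,j',l,l'$ such that $a=\beta_{1j}-\beta_{1j'}>0$ and $b=\beta_{2l}-\beta_{2l'}>0$. With $p_{jl}=P(X_1=j,X_2=l\mid Y=1)$, the corresponding \emph{odds ratio} is
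\[
\rho=\frac{p_{jl}\,p_{j'l'}}{p_{jl'}\,p_{j'l}}.
\]
The dependence is positive if $\rho>1$ and negative if $\rho<1$. This orientation can be read from the weight matrix, because $P(X_i=j\mid Y=1)/\theta_{0j}$ orders the letters at position $i$ in the same way as $\beta_{ij}$. Summing over the other positions gives
\begin{equation}\label{eq:rho}
\log\rho=D_{ab}\log G(u),\qquad G(x)=\E\,\sigma(x+S),
\end{equation}
where $u=\beta_0+\beta_{1j'}+\beta_{2l'}$ and $S=\sum_{i>2}\beta_{iX_i}$ has its background distribution.

\subsection{A theta quotient}

For $\Delta>0$ put
\[
\omega_0=2\pi/\Delta,\qquad q=e^{-\pi\omega_0},\qquad s_m=\sech(\pi m\omega_0),\qquad L_\pm=1+2\sum_{m\ge1}(\pm1)^ms_m .
\]
Classical identities of Jacobi give $L_+=\vartheta_3^2(q)$, $L_-=\vartheta_4^2(q)$ and
\begin{equation}\label{eq:Omega}
\Omega(\Delta):=\prod_{n\ge1}\left(\frac{1+q^{2n-1}}{1-q^{2n-1}}\right)^8=\left(\frac{L_+}{L_-}\right)^2=\frac{e^{\Delta/2}}{16}\prod_{n\ge1}\left(\frac{1+e^{-(2n-1)\Delta/2}}{1+e^{-n\Delta}}\right)^8
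\end{equation}
(Whittaker and Watson, 1927, Chapters 21 and 22). In particular, $\log\Omega\ge16q$ and $\Omega\ge e^{\Delta/2}/16$.

\section{Theoretical results}\label{sec:theory}

We first write $\log\rho$ as a linear functional of a sign pattern. The device is the exponential representation of a Stieltjes transform (Krein and Nudelman, 1977), which is elementary in our setting. Let $t_0<\dots<t_n$ be the values of $-S$. Then $G(x)$ is a rational function of $z=e^x$, whose value at $z=-e^t$ is
\[
g(t)=\E\,\frac1{1-e^{-t-S}} .
\]
On $(t_{m-1},t_m)$ the function $g$ runs from $+\infty$ to $-\infty$, so it has a zero $\tau_m$ there. Counting degrees,
\[
G(x)=z\prod_{m=1}^n(z+e^{\tau_m})\Big/\prod_{m=0}^n(z+e^{t_m}),
\]
and $g<0$ exactly on $(-\infty,t_0)$ and the intervals $(\tau_m,t_m)$. It follows that
\[
(\log G)'(x)=1+\sum_{m=1}^n\sigma(x-\tau_m)-\sum_{m=0}^n\sigma(x-t_m)=\int_{\{g<0\}}\sigma'(x-t)\,dt ,
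\]
and therefore
\begin{equation}\label{eq:rep}
\log\rho=\int_{\{g<0\}}K(t)\,dt,\qquad K=-\psi',\qquad \psi(t)=\int_0^a\!\!\int_0^b\sigma'(u+x+y-t)\,dy\,dx .
\end{equation}
As a convolution of three symmetric log-concave functions, $\psi$ is unimodal with mode $t^*=u+(a+b)/2$. Thus $K\le0$ to the left of $t^*$ and $K\ge0$ to the right.

\subsection{Unrestricted energies}

The positive and negative parts of $K$ both have integral $\psi(t^*)=\log C(a,b)$, where
\[
C(a,b)=\frac{\cosh^2\{(a+b)/4\}}{\cosh^2\{(a-b)/4\}}.
\]
Hence $1/C\le\rho\le C$. The lower bound is attained for $w=2$ and $u=-(a+b)/2$.

To approach the upper bound, take $n$ further positions. At the $m$th of them, give coefficient $0$ to letter 1 and $-R-c_m$ to all other letters, and add the constant $R$ to $S$. As $R\to\infty$, sequences with two or more mismatches are never bound. With $\alpha=(1-\theta_{01})/\theta_{01}$,
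\begin{equation}\label{eq:gadget}
\theta_{01}^{-n}G(x)\to1+\alpha\sum_{m=1}^n\sigma(x-c_m).
\end{equation}
If $c_m=\log(\alpha n)$ for all $m$ and $n\to\infty$, the right side tends to $1+e^x$. Then $\rho\to C(a,b)$ at $u=-(a+b)/2$.

The same construction yields arbitrary interactions among $r$ positions. Index $\bm x\in\mathcal I^r$ by the additive function $N=\sum_i(x_i-1)J^{i-1}$, and let $\phi$ be any function of $N$ with $\phi(0)=0$. Give these positions the total coefficient $BN$. For each $s=1,\dots,J^r-1$, use $n_s=\lceil e^{\phi(s)+As}/\alpha\rceil$ further positions with $c_m=B(s-1/2)$. As $B\to\infty$, the right side of (\ref{eq:gadget}) at $x=BN$ tends to $1+\alpha\sum_{s\le N}n_s$. The logarithm of this limit is $\phi(N)+AN+o(1)$ as $A\to\infty$. Since $AN$ and the log background probability are additive in $\bm x$, we obtain:

\begin{theorem}\label{th:free}
(i) In every FEM, $1/C(a,b)\le\rho\le C(a,b)$. For given $a$ and $b$, neither bound can be improved if the width and the other gaps are unrestricted.

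(ii) For every $\phi:\mathcal I^r\to\mathbb R$ and $\epsilon>0$, there are an FEM of some width and functions $f_1,\dots,f_r$ such that, for all $\bm x\in\mathcal I^r$,
\[
\Big|\log P\{(X_1,\dots,X_r)=\bm x\mid Y=1\}-\phi(\bm x)-\sum_{i=1}^rf_i(x_i)\Big|<\epsilon .
\]
\end{theorem}

Additivity alone thus favors neither sign. We next show that a bound on the gaps breaks this symmetry.

\subsection{The match/mismatch model}

Suppose that at each position $i>2$ the coefficients take two values that differ by $\Delta$. Outside a countable set of $t$, the sequence $g(t+m\Delta)$, $m\in\mathbb Z$, is then negative up to some index $m_0(t)$ and positive afterwards. Indeed, this holds if $S$ is constant. Adding a position replaces $g(t)$ by $(1-p)g(t)+pg(t+\Delta)$ for some $p\in(0,1)$, up to a translation, and averaging adjacent terms preserves a single change of sign.

By the sign pattern of $K$, the partial sums of $K(t+m\Delta)$ first decrease from 0 and then increase to the full sum. So (\ref{eq:rep}) gives
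\begin{equation}\label{eq:fold}
\log\rho=\int_0^\Delta\sum_{m\le m_0(t)}K(t+m\Delta)\,dt\le\int_0^\Delta\Big\{\sum_{m\in\mathbb Z}K(t+m\Delta)\Big\}_+dt .
\end{equation}
The Fourier transform of $\sigma'$ is $\pi\omega/\sinh\pi\omega$. Poisson summation shows that $\sum_m\sigma'(x+m\Delta)=1/\Delta+T''(x)$, where
\[
T(x)=-\sum_{m\ge1}\frac{\cos m\omega_0x}{m\sinh\pi m\omega_0}=\sum_{n\ge1}\log\left(1-2q^{2n-1}\cos\omega_0x+q^{4n-2}\right).
\]
The sum in braces in (\ref{eq:fold}) is therefore $D_{ab}T'(u-t)$. It has mean zero over a period and is a signed sum of four translates of $T'$. Since $T$ is even and increases on $[0,\Delta/2]$,
\[
\log\rho\le2\int_0^\Delta|T'|=4\{T(\Delta/2)-T(0)\}=\log\Omega(\Delta).
\]

To see that this is sharp, let $S=\Delta(N-n_0)$, where $N$ is binomial$(n,\theta_{01})$ and $n_0$ is an integer. Because $2\sigma(x)=e^{x/2}\sech(x/2)$, the function $e^{-x/2}G(x)$ is proportional to the mean of $\sech\{(x+S)/2\}$ under the law tilted by $e^{S/2}$. Under this law $N$ is again binomial, and we let $n_0$ be the integer part of its mean. By the local limit theorem and dominated convergence, a suitable multiple of $e^{-x/2}G(x)$ converges as $n\to\infty$ to
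\[
\frac{\Delta}{2\pi}\sum_{m\in\mathbb Z}\sech\frac{x+m\Delta}2=1+2\sum_{m\ge1}s_m\cos m\omega_0x .
\]
For $u=0$ and $a=b=\Delta/2$ we get $\rho\to(L_+/L_-)^2$. This proves:

\begin{theorem}\label{th:mismatch}
Let $\Delta>0$ be arbitrary. If the coefficients at each position $i>2$ take two values that differ by $\Delta$, then $\rho\le\Omega(\Delta)$ for all $w$, $\beta_0$, $a$ and $b$. The bound is approached as $w\to\infty$ with $a=b=\Delta/2$.
\end{theorem}

If $a$ or $b$ equals $\Delta$, then $D_{ab}T'=0$ and $\rho\le1$. Positive dependence in this model arises when the two positions probe energies that lie between the levels of the rest of the motif.

\subsection{General energies with bounded gaps}

Let $\rho^*(\Delta)$ be the supremum of $\rho$ over all FEMs, of any width, whose gaps are all at most $\Delta$. Theorem~\ref{th:mismatch} shows that $\rho^*\ge\Omega$.

A first upper bound follows from a reflection argument, similar to that of Keller and Klein (2019). Take an independent copy $S'$ of $S$, and condition on the unordered pair of summands at every position. Then $S=c+R$ and $S'=c-R$, where $c$ is fixed and $R$ is a sum of independent symmetric steps of size at most $\Delta/2$. The function $F(x)=\sigma(t^*+c+x)\sigma(t^*+c-x)$ is even and log-concave, and $|(\log F)'|\le1$. With $x_1=|a-b|/2$ and $x_2=(a+b)/2$,
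\[
G(u+a)G(u+b)=\E F(x_1+R),\qquad G(u)G(u+a+b)=\E F(x_2+R).
\]
Run two walks from $x_1$ and $x_2$. Give them opposite steps until they are within $\Delta/2$ of each other, and equal steps afterwards. Their difference changes by at most $\Delta$ per step, so it cannot jump over $[-\Delta/2,\Delta/2]$. The endpoints $y_1,y_2$ thus satisfy either $|y_2-y_1|\le\Delta/2$, or else $y_2>y_1$ and $y_1+y_2=x_1+x_2>0$. In the second case $|y_1|<y_2$. In both cases $F(y_2)\le e^{\Delta/2}F(y_1)$, so $\rho\le e^{\Delta/2}$. This gives the first part of our main theorem.

\begin{theorem}\label{th:main}
(i) For every $\Delta>0$, $\ \Omega(\Delta)\le\rho^*(\Delta)\le e^{\Delta/2}\le16\,\Omega(\Delta)$.

(ii) There is an absolute constant $\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$ and every alphabet and background,
\[
\rho^*(\Delta)=\Omega(\Delta),
\]
and the supremum is not attained.
\end{theorem}

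Part (ii) is proved in Appendix C. With unequal gaps the sign pattern of $g$ need not have the structure used above, and the proof proceeds by Fourier analysis instead.

By Theorem~\ref{th:free}, the smallest odds ratio with gaps at most $\Delta$ is $\sech^2(\Delta/2)$. As $\Delta\to0$, the extreme values of $\log\rho$ are therefore asymptotic to $-\Delta^2/4$ and $+16e^{-2\pi^2/\Delta}$.

\subsection{The critical width}

Let $w^*(\Delta)$ be the smallest width of an FEM that has all gaps at most $\Delta$ and some odds ratio above 1. Put
\[
v=\max_{\mathcal A\subset\mathcal I}\bm\theta_0(\mathcal A)\{1-\bm\theta_0(\mathcal A)\},
\]
so that $v=1/4$ for a uniform DNA background.

\begin{theorem}\label{th:width}
(i) For each $\epsilon>0$ there is $\Delta_\epsilon>0$ with the following property. If $\Delta\le\Delta_\epsilon$, all gaps are at most $\Delta$, and
\[
\operatorname{Var}_{\bm\theta_0}h(\bm X)\le(1-\epsilon)\frac{\Delta^2}{16\pi^2}\,e^{2\pi^2/\Delta},
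\]
then every odds ratio is less than 1.

(ii) As $\Delta\to0$, $\ w^*(\Delta)\sim e^{2\pi^2/\Delta}/(16\pi^2v)$.
\end{theorem}

The proof is given in Appendix D. It compares two contributions to $(\log G)''$. The normal shape of $S$ contributes $-1/\operatorname{Var}S$, and the discreteness of $S$ contributes an oscillation of amplitude up to $4\omega_0^2q$. The factor $q=e^{-\pi\omega_0}$ appears because the poles of $\sigma$ lie at distance $\pi$ from the real axis.

\section{Numerical study}\label{sec:num}

Positive dependence already occurs at width 3 when one gap is large. Take a uniform DNA background and $\beta_0=\log3$. At positions 1 and 2, let A have coefficient $\log3$ and the other letters 0. At position 3, let A have coefficient 0 and the other letters $-\log81$, a gap of 4.39. Then
\[
G(x)=\frac{z(z+21)}{(z+1)(z+81)},\qquad z=e^x,
\]
which equals $3/14$, $3/10$ and $3/7$ at $z=3$, $9$ and $27$. Hence $\rho=50/49$.

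Table~\ref{tab} evaluates the formulas of Section~\ref{sec:theory}. Its first row is the exact minimum of $\rho$. Its second row is the exact supremum in the setting of Theorem~\ref{th:mismatch}. Since $\Delta_0$ has not been computed, for general energies the second row is proved only to be a lower bound on $\rho^*$ at these values of $\Delta$.

\begin{table}[ht]
\centering
\caption{Extreme odds ratios}\label{tab}
\vspace{0.2cm}
\begin{tabular}{cccccc}
\hline
$\Delta$ & 1 & 2 & 3 & 4 & 6\\
\hline
$\sech^2(\Delta/2)$ & 0.786 & 0.420 & 0.181 & 0.071 & 0.010\\
$\Omega(\Delta)$ & $1+4.3\times10^{-8}$ & 1.0008 & 1.022 & 1.122 & 1.817\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Whether the FEM can explain an observed dependence is a question about its sign and about the size of the energies. With unrestricted energies and width, any interaction pattern can be imitated. With small gaps, negative dependence is of order $\Delta^2$, while positive dependence is exponentially small and requires an exponentially long motif. When the other positions have a mismatch penalty of $2RT$, for instance, no width or concentration gives an odds ratio above 1.001. A $\chi^2$-test ignores the sign, so recording it gives a sharper check of the model.

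We have not determined $\rho^*(\Delta)$ exactly for general energies with $\Delta>\Delta_0$, and our argument by contradiction gives no value for $\Delta_0$. Theorems~\ref{th:mismatch} and \ref{th:main} suggest that $\rho^*=\Omega$ for all $\Delta$. All our results also assume an i.i.d.\ background. A Markov background carries dependence of its own, which must be accounted for before the bounds are applied to genomic data.

\section*{Appendices}

Let $\cS$ be the class of finite sums of independent, finitely supported variables, each confined to an interval of length $\Delta$. This class is closed under translation, negation and exponential tilting. Throughout, $\Delta$ is small and
\[
\kappa=4\omega_0^2q=16\pi^2q/\Delta^2 .
\]
We write $\hat f(\omega)=\int f(x)e^{-\ii\omega x}dx$ and $\tilde f(s)=\int f(x)e^{-sx}dx$.

\subsection*{Appendix A: Fourier estimates}

\begin{proposition}\label{pr:F}
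Let $S\in\cS$ have mean 0, variance $V\ge1$ and characteristic function $\varphi$. Put $\chi=\sqrt{V/2\pi}\,\varphi$. The following hold with absolute implied constants.

(a) For $|\omega|\le1$, $|\varphi(\omega)|\le e^{-V\omega^2/5}$ and $\log\varphi(\omega)=-V\omega^2/2+O(\Delta V|\omega|^3)$. For $F\in C^2[-1,1]$,
\[
\int_{-1}^1F\chi=F(0)+O(\|F\|_{C^2}/V).
\]

(b) Let $H\ge0$ be integrable on $[1,\infty)$, and let $A,B\ge0$ satisfy
\begin{equation}\label{eq:cond}
\frac12\sum_{m\ge1}\{H(m\eta+y)+H(m\eta-y)\}\le A+By^2\qquad\text{for all }\eta\ge\omega_0,\ |y|\le1 .
\end{equation}
Then $\int_1^\infty H|\chi|\le A+O\{(A+B)/V\}+O(V^{-3}\int_1^\infty H)$.

(c) If $\Delta\to0$ and $V\to\infty$, then for $j=0,1,2,3$,
\[
\int_{|\omega|>1}\frac{|\omega|^j}{\sinh\pi|\omega|}|\chi(\omega)|\,d\omega\le\{4+o(1)\}\,\omega_0^jq+O(V^{-3}).
\]
\end{proposition}

\begin{proof}
We use a convexity argument familiar from the theory of concentration functions (Esseen, 1968). Let $\varphi_i$ be the characteristic function of the $i$th summand, and let $d_i$ be the absolute difference of two independent copies of that summand. Then
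\[
|\varphi_i|\le\exp\{-(1-|\varphi_i|^2)/2\}=\exp\{-\E\sin^2(\omega d_i/2)\}.
\]
The formula $\nu(\cdot)=\sum_i\E(d_i^2;\,d_i\in\cdot)/(2V)$ defines a probability measure on $(0,\Delta]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
|\varphi(\omega)|\le\int N_d(\omega)\,\nu(\mathrm dd),\qquad N_d(\omega)=\exp\{-2Vd^{-2}\sin^2(\omega d/2)\}.
\end{equation}
The function $N_d$ is even and has period $\eta=2\pi/d\ge\omega_0$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$,
\begin{equation}\label{eq:Nd}
N_d(\omega)\le\exp\{-V\operatorname{dist}(\omega,\eta\mathbb Z)^2/5\}.
\end{equation}

(a) The first bound follows from (\ref{eq:jensen}) and (\ref{eq:Nd}). Taylor expansion of each centered summand gives $\log\varphi=-V\omega^2/2-\ii\mu_3\omega^3/6+O(\Delta^2V\omega^4)$, with $|\mu_3|\le\Delta V$. Hence
\[
\varphi(\omega)=e^{-V\omega^2/2}(1-\ii\mu_3\omega^3/6)+O\{(V\omega^4+V^2\omega^6)e^{-V\omega^2/4}\}.
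\]
Multiply by $F(0)+F'(0)\omega+O(\|F\|_{C^2}\omega^2)$ and integrate. The odd terms vanish, and the others give the stated error.

(b) By (\ref{eq:jensen}) it suffices to treat $N_d$ in place of $|\varphi|$. By (\ref{eq:Nd}), the points of $[1,\infty)$ at distance at least 1 from $\eta\mathbb Z$ contribute $O(V^{-3}\int_1^\infty H)$. The remaining points contribute at most $\sqrt{V/2\pi}\int_{-1}^1(A+By^2)N_d(y)\,dy$. From $\sin^2x\ge x^2-x^4/3$ we get $N_d(y)\le e^{-Vy^2/2}+Vy^4e^{-Vy^2/3}$ on $[-1,1]$, and (b) follows.

(c) For large $\omega$, the function $H=\omega^j/\sinh\pi\omega$ decreases and $|H''|=O(H)$. So (\ref{eq:cond}) holds with $A=\sum_mH(m\omega_0)\sim2\omega_0^jq$ and $B=O(A)$.
\end{proof}

\subsection*{Appendix B: The curvature of $\log G$}

For $S\in\cS$ let $V=\operatorname{Var}S$, $M(t)=\E e^{tS}$ and $\Lambda=\log M$. Since $|\Lambda'''|\le\Delta\Lambda''$,
\begin{equation}\label{eq:var}
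e^{-\Delta|t|}V\le\Lambda''(t)\le e^{\Delta|t|}V .
\end{equation}
The identity $\sigma(x)=e^x\sigma(-x)$ gives $G(x)=M(1)e^xG_1(-x)$, where $G_1$ is the function (\ref{eq:rho}) for $-S$ under the law tilted by $e^S$. This \emph{reflection} preserves $(\log G)''(0)$, and it preserves odds ratios when their four arguments are negated. It multiplies $V$ by $e^{O(\Delta)}$ and reverses the sign of $\Lambda'(1/2)$. We may therefore assume that $\Lambda'(1/2)\ge0$.

\begin{proposition}\label{pr:curv}
Consider a sequence with $\Delta\to0$, $S\in\cS$, $\Lambda'(1/2)\ge0$ and $c:=(\log G)''(0)\ge0$. Then $V\to\infty$, and along some subsequence one of the following holds.

(I) $\kappa V\to\infty$ and $c=o(\kappa)$.

(II) $\Lambda'$ has a zero $\lambda\in(0,1/2]$ with $\lambda\sqrt V\to\infty$, and $c+1/V\le\{1+o(1)\}\,\kappa\sin\pi\lambda$.
\end{proposition}

\begin{proof}
Note that $0\le c\le G''(0)/G(0)$. For a suitable constant $C_0$, we have $\sigma''(x)\le-e^{-x}+C_0e^{-3x/2}$ for all $x$. Hence
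\begin{equation}\label{eq:far}
\Lambda(-1)-\Lambda(-3/2)\le\log C_0 .
\end{equation}

Suppose that $V$ is bounded along a subsequence. By (\ref{eq:var}), $\Lambda(t)=t\,\E S+t^2V/2+o(1)$ and $\Lambda'(t)=\E S+tV+o(1)$ for fixed $t$. Thus $\E S$ is bounded above by (\ref{eq:far}), and below because $\Lambda'(1/2)\ge0$. Along a further subsequence $S$ tends in law to some $\mathcal N(\mu,\tau)$, and $c$ tends to its value for that law. If $\tau=0$, this value is $-\sigma'(\mu)<0$. If $\tau>0$, it is $(\operatorname{Var}Z-\tau)/\tau^2$, where $Z$ has density proportional to $\sigma(z)e^{-(z-\mu)^2/2\tau}$. A density $e^{-f}$ with $f''>0$ has variance at most $\E(1/f'')$ (Brascamp and Lieb, 1976). Here $f''>1/\tau$, so the value is again negative. This contradiction shows that $V\to\infty$.

If $\Lambda'(-3/2)\ge0$, the left side of (\ref{eq:far}) is at least $\{1-o(1)\}V/8$, which is impossible. So $\Lambda'$ eventually has a zero $\lambda\in(-3/2,1/2]$. Pass to a subsequence along which $\lambda$ and $\lambda\sqrt V$ converge in $[-\infty,\infty]$.

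Under the law tilted by $e^{\lambda S}$, with expectation $\E_\lambda$, the sum $S$ has mean 0. Except in Case 3, let $V$ and $\chi$ now refer to this law. By (\ref{eq:var}), this changes $V$ only by a factor $1+o(1)$. For the functions $f$ used below, Fourier inversion gives
\begin{equation}\label{eq:inv}
\E f(x+S)=\frac{M(\lambda)e^{\lambda x}}{\sqrt{2\pi V}}\int\tilde f(\lambda+\ii\omega)e^{\ii\omega x}\chi(\omega)\,d\omega .
\end{equation}
We also use $|\sin\pi(\lambda+\ii\omega)|^2=\sin^2\pi\lambda+\sinh^2\pi\omega$.

\emph{Case 1: $\lim\lambda<-3/4$.} Let $f=2(1-\sigma)\sigma''$, so that $f-\sigma''=\sigma'(1-2\sigma)^2\ge0$. A beta integral gives
\[
\tilde f(s)=\tfrac13(1+2s)\Gamma(1-s)\Gamma(2+s)=\frac{\pi s(1+s)(1+2s)}{3\sin\pi s},\qquad-2<\operatorname{Re}s<1 .
\]
By Proposition~\ref{pr:F}(a) and (c), the integral in (\ref{eq:inv}) at $x=0$ tends to $\tilde f(\lim\lambda)<0$. Then $G''(0)<0$, a contradiction.

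\emph{Case 2: $\lim\lambda\ge-3/4$ and $\lambda\sqrt V\to-\infty$.} Take $f=\sigma''$, for which $\tilde f(s)=\pi s^2/\sin\pi s$ on $|\operatorname{Re}s|<1$, and $\tilde f(\lambda)\le\lambda$. At $x=0$ the integral in (\ref{eq:inv}) is nonnegative and at most $\lambda+O(1/V)+O(\kappa)$. Hence $\kappa\sqrt V\to\infty$ and the integral is $O(\kappa)$. Also $M(\lambda)\le M(0)=1$. Since $\E S\sim|\lambda|V$, Chebyshev's inequality gives $G(0)\ge P(S\ge0)/2\to1/2$. Thus $c=O(\kappa/\sqrt V)$, and (I) holds.

\emph{Case 3: $\lambda\sqrt V$ has a finite limit $-z$.} Then $\E S/\sqrt V\to z$. By the central limit theorem $G(0)\to\Phi(z)$, where $\Phi$ is the standard normal cdf. Let $\chi$ refer to $S-\E S$, without tilting. For $j=1,2$,
\[
G^{(j)}(0)=\frac1{\sqrt{2\pi V}}\int(\ii\omega)^{j-1}\frac{\pi\omega}{\sinh\pi\omega}\,e^{\ii\omega\E S}\chi(\omega)\,d\omega .
\]
On $|\omega|\le1$, substitute $\omega=y/\sqrt V$ and use dominated convergence with Proposition~\ref{pr:F}(a). On $|\omega|>1$, use part (c). This gives $\sqrt V\,G'(0)\to\Phi'(z)$ and $VG''(0)=\Phi''(z)+o(1)+O(\kappa\sqrt V)$. Therefore
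\[
0\le Vc=(\log\Phi)''(z)+o(1)+O(\kappa\sqrt V).
\]
As $(\log\Phi)''(z)<0$, the quantity $\kappa\sqrt V$ is bounded away from 0 and $c=O(\kappa/\sqrt V)$. Again (I) holds.

\emph{Case 4: $\lambda\sqrt V\to\infty$.} Let $k(x)=\pi^{-1}\sin(\pi\lambda)e^{-\lambda x}\sigma(x)$. Then
\begin{equation}\label{eq:k}
\hat k(\omega)=\frac{\sin\pi\lambda}{\sin\pi(\lambda+\ii\omega)}=\frac1{\cosh\pi\omega+\ii\cot\pi\lambda\,\sinh\pi\omega},
\end{equation}
so $|\hat k(\omega)|$ is at most $\sech\pi\omega$ and at most $\sin\pi\lambda/\sinh\pi|\omega|$. By (\ref{eq:inv}), $\log G$ differs by an affine function from $\log U$, where
\[
U(x)=\sqrt{2\pi V}\,\E_\lambda k(x+S)=\int\hat k(\omega)e^{\ii\omega x}\chi(\omega)\,d\omega=U_0(x)+U_1(x).
\]
Here $U_0$ and $U_1$, both real, are the integrals over $|\omega|\le1$ and $|\omega|>1$. Since $\lambda\sqrt V\to\infty$, (\ref{eq:k}) shows that $\hat k(y/\sqrt V)\to1$ for each $y$. Dominated convergence and Proposition~\ref{pr:F} give, uniformly in $|x|\le1$,
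\begin{gather}
U_0=1+o(1),\qquad U_0'=o(V^{-1/2}),\qquad U_0''=-\{1+o(1)\}/V,\label{eq:U0}\\
|U_1^{(j)}|\le\{4+o(1)\}\,\omega_0^jq\sin\pi\lambda+O(V^{-3}),\qquad j=0,1,2 .\label{eq:U1}
\end{gather}
These two estimates do not use the assumption $c\ge0$. Inserting them in $0\le c\,U(0)\le U''(0)$ gives (II).
\end{proof}

\subsection*{Appendix C: Proof of Theorem~\ref{th:main}(ii)}

\begin{proof}
By part (i), it suffices to exclude a sequence of models with $\Delta\to0$ and $\rho\ge\Omega(\Delta)$. The alphabet and the background may vary along the sequence.

\emph{Step 1: reduction.} By (\ref{eq:rho}), $\log\rho=ab\,(\log G)''(x_0)$ for some $x_0\in[u,u+a+b]$. Translate $S$ so that $x_0=0$, and reflect if necessary. The four arguments in (\ref{eq:rho}) now lie in $[-1,1]$, and
\[
c\ge16q/(ab)\ge16q/\Delta^2=\kappa/\pi^2 .
\]
So alternative (II) of Proposition~\ref{pr:curv} holds along a subsequence. It shows that $\lambda$ is bounded away from 0, that $1/V=O(\kappa)$, and that
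\begin{equation}\label{eq:ab}
ab\ge16q/c\ge\{1-o(1)\}\Delta^2/\pi^2 .
\end{equation}
In particular $V^{-3}=O(q/V)$. We keep the notation of Case 4. Proposition~\ref{pr:F}(a) now gives $U_0=1+O(1/V)$ on $[-1,1]$. We will show that, on this interval,
\begin{equation}\label{eq:sand}
L_--1-O(q/V)\le U_1\le L_+-1+O(q/V).
\end{equation}
Since $L_\pm-1=O(q)$, this implies $L_--O(q/V)\le U/U_0\le L_++O(q/V)$. Then (\ref{eq:Omega}) and (\ref{eq:U0}) give
\[
\log\rho\le2\log\frac{L_+}{L_-}+O(q/V)+D_{ab}\log U_0(u)=\log\Omega-\frac{\{1+o(1)\}ab-O(q)}V .
\]
By (\ref{eq:ab}) and $q=o(\Delta^2)$, the right side is eventually less than $\log\Omega$, which is the required contradiction.

The upper bound in (\ref{eq:sand}) follows from $|\hat k|\le\sech\pi\omega$ and Proposition~\ref{pr:F}(b), applied with $H=\sech\pi\omega$, $A=\sum_ms_m$ and $B=O(q)$.

\emph{Step 2: a minorant.} Absolute values alone cannot give the alternating series $L_-$. We first subtract from $k$ a nonnegative function that vanishes on $\Delta(\mathbb Z+\frac12)$, in the spirit of the Beurling--Selberg minorants (Vaaler, 1985). Let
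\[
Q(x)=4\sum_{m\ge2}s_m\{m^2(1+\cos\omega_0x)-1+(-1)^m\cos m\omega_0x\}.
\]
The inequality $1-\cos m\theta\le m^2(1-\cos\theta)$ at $\theta=\omega_0x-\pi$ shows that $Q\ge0$. Fix an even Schwartz function $W\ge0$ such that $\hat W(0)=1$ and $\hat W$ is supported in $[-1,1]$. Put $f=k-WQ\le k$. Then
\[
\hat f(\omega)=\hat k(\omega)-\sum_{m\in\mathbb Z}\gamma_{|m|}\hat W(\omega-m\omega_0),
\]
where
\[
\gamma_0=4\sum_{m\ge2}(m^2-1)s_m,\qquad\gamma_1=2\sum_{m\ge2}m^2s_m,\qquad\gamma_m=2(-1)^ms_m\quad(m\ge2).
\]
Note that $\sum_m|\gamma_m|=O(q^2)$. Let $H=|\hat f|$ and
\[
A=s_1-\gamma_1+\sum_{m\ge2}\{2-(-1)^m\}s_m ,
\]
so that $A\sim2q$ and $\gamma_0+2A=1-L_-$. Suppose that (\ref{eq:cond}) holds for this $H$ and $A$, with $B=O(q)$. Then Proposition~\ref{pr:F}(a) and (b) give
\[
U(x)\ge\int\hat f(\omega)e^{\ii\omega x}\chi(\omega)\,d\omega\ge U_0(x)-\gamma_0-2A-O(q/V),
\]
which is the lower bound in (\ref{eq:sand}). It remains to verify (\ref{eq:cond}).

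\emph{Step 3: the case $\eta=\omega_0$, $y=0$.} Let $r_m=1/\{1+\cot^2\pi\lambda\,\tanh^2\pi m\omega_0\}$. By (\ref{eq:k}), $\operatorname{Re}\hat k(m\omega_0)=s_mr_m$ and $|\hat k(m\omega_0)|^2=s_m^2r_m$. Therefore
\[
H(m\omega_0)^2=\begin{cases}(s_1-\gamma_1)^2-(1-r_1)s_1(s_1-2\gamma_1),&m=1,\\ s_m^2\{1+3(1-r_m)\},&m\text{ even},\\ s_m^2(4+5r_m),&m\ge3\text{ odd}.\end{cases}
\]
For small $\Delta$ we have $1-r_m\le2(1-r_1)$. In the three cases, $H(m\omega_0)$ is thus at most
\[
s_1-\gamma_1-(1-r_1)s_1/3,\qquad s_m+3(1-r_1)s_m,\qquad 3s_m,
\]
respectively. As $\sum_{m\ge2}s_m=o(s_1)$, the terms containing $1-r_1$ have a nonpositive sum. Hence
\begin{equation}\label{eq:centre}
\sum_{m\ge1}H(m\omega_0)\le A .
\end{equation}
The same formulas give $H(m\omega_0)\ge s_m\ge q^m$ for $m\ge2$.

\emph{Step 4: general $\eta$ and $y$.} Write $\eta=\omega_0+\delta$. Suppose first that $\delta\ge3$. The support of each translate of $\hat W$ contains at most one of the points $m\eta+y$, so
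\[
\sum_{m\ge1}H(m\eta+y)\le\sum_{m\ge1}2e^{-\pi(m\eta-1)}+O(q^2)\le\{2e^{-2\pi}+o(1)\}q\le A .
\]

Now let $0\le\delta\le3$. For $m\ge2$, the function $\hat f$ and its first two derivatives are $O(q^m)$ on $[m\omega_0-1,\infty)$, uniformly in $m$. Apply Taylor's formula to $H^2$, and use $H\le H_0+(H^2-H_0^2)/(2H_0)$ with $H_0=H(m\omega_0)\ge q^m$. This gives
\[
H(m\omega_0+t)\le H(m\omega_0)+a_mt+O(q^mt^2)\qquad(t\ge-1),
\]
with $a_m=O(q^m)$. Average over $t=m\delta\pm y$ and sum. The terms with $m\ge2$ in (\ref{eq:cond}) then total at most
\[
\sum_{m\ge2}H(m\omega_0)+O(q^2)(\delta+y^2).
\]
For $m=1$, (\ref{eq:k}) shows that $\hat f(\omega_0+t)/q=\zeta e^{-\pi t}+o(1)$ in $C^2[-1,4]$, where $|\zeta|=2\sin\pi\lambda$ is bounded away from 0. Hence $H'\le-c_1q$ and $H''=O(q)$ on $[\omega_0-1,\omega_0+4]$, for a constant $c_1>0$. The term with $m=1$ is therefore at most
\[
H(\omega_0)-c_1q\delta+O(qy^2).
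\]
The gain $c_1q\delta$ absorbs the loss $O(q^2\delta)$. Together with (\ref{eq:centre}), this proves (\ref{eq:cond}) with $B=O(q)$.
\end{proof}

\subsection*{Appendix D: Proof of Theorem~\ref{th:width}}

\begin{proof}
(i) If the claim fails, there is a sequence with $\Delta\to0$, $\kappa V\le1-\epsilon$ and $\rho\ge1$. By (\ref{eq:rho}), $(\log G)''\ge0$ at some point. After translation, and reflection if necessary, Proposition~\ref{pr:curv} applies. Each of its alternatives gives $\kappa V\ge1-o(1)$ along a subsequence, a contradiction.

(ii) The variance of $\beta_{iX_i}$ is a convex function of the coefficients. On the cube $[0,\Delta]^J$ it is therefore largest at a vertex, and its maximum is $v\Delta^2$. So $\operatorname{Var}h\le wv\Delta^2$, and part (i) gives $w^*\ge\{1-o(1)\}/(\kappa v\Delta^2)$.

For the converse, fix $\epsilon>0$ and a set $\mathcal A$ attaining $v$. Take $n=\lceil(1+\epsilon)/(\kappa v\Delta^2)\rceil$ positions with coefficient $\Delta$ on $\mathcal A$ and $0$ elsewhere. Translate their sum $S$ so that $\Lambda'(1/2)=0$. Then $\kappa V\to1+\epsilon$, and (\ref{eq:U0}) and (\ref{eq:U1}) hold with $\lambda=1/2$ and $\hat k=\sech\pi\omega$.

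Choose $x\in[0,\Delta)$ such that $x+S$ takes its values in $\Delta(\mathbb Z+\frac12)$. Then $e^{\ii\omega x}\chi(\omega)$ changes sign when $\omega$ is shifted by $\omega_0$. Consider
\[
U_1''(x)=-\int_{|\omega|>1}\omega^2\sech(\pi\omega)\,e^{\ii\omega x}\chi(\omega)\,d\omega .
\]
By Proposition~\ref{pr:F}(a), the two intervals $|\omega\pm\omega_0|\le1$ together contribute $2\omega_0^2s_1\{1+O(1/V)\}\sim\kappa$. In (\ref{eq:jensen}) the measure $\nu$ is now the point mass at $\Delta$. By (\ref{eq:Nd}), the other frequencies thus contribute $O(\omega_0^2q^2)+O(V^{-3})=o(\kappa)$. Also $U(x)\to1$ and $U'(x)^2=o(\kappa)$. Hence
\[
(\log G)''(x)=\kappa-1/V+o(\kappa)>0
\]
for small $\Delta$. Adding two positions with sufficiently small gaps $a$ and $b$, and taking $u=x$, gives $\rho>1$. So $w^*\le n+2$. Since $\epsilon$ is arbitrary and $1/(\kappa v\Delta^2)=e^{2\pi^2/\Delta}/(16\pi^2v)$, the proof is complete.
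\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berg, J., Willmann, S. and L\"assig, M. (2004). Adaptive evolution of transcription factor binding sites. \emph{BMC Evol. Biol.} 4, 42.

Berg, O.G. and von Hippel, P.H. (1987). Selection of DNA binding sites by regulatory proteins. \emph{J. Mol. Biol.} 193, 723--750.

Bobkov, S.G. and Marsiglietti, A. (2019). Local limit theorems for smoothed Bernoulli and other convolutions. arXiv:1901.02984.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

Bulyk, M.L., Johnson, P.L.F. and Church, G.M. (2002). Nucleotides of transcription factor binding sites exert interdependent effects on the binding affinities of transcription factors. \emph{Nucleic Acids Res.} 30, 1255--1261.

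Druzdzel, M.J. and Henrion, M. (1993). Intercausal reasoning with uninstantiated ancestor nodes. \emph{Proc. 9th Conference on Uncertainty in Artificial Intelligence}, 317--325.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.

Gerland, U., Moroz, J.D. and Hwa, T. (2002). Physical constraints and functional characteristics of transcription factor--DNA interaction. \emph{Proc. Natl. Acad. Sci. USA} 99, 12015--12020.

Jiang, Z. and Ding, P. (2017). The directions of selection bias. \emph{Statist. Probab. Lett.} 125, 104--109.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.

Keller, N. and Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Analysis}; arXiv:1710.07429.

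Krein, M.G. and Nudelman, A.A. (1977). \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society.

Vaaler, J.D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.

Wellman, M.P. and Henrion, M. (1993). Explaining ``explaining away''. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 15, 287--292.

Whittaker, E.T. and Watson, G.N. (1927). \emph{A Course of Modern Analysis}, 4th ed. Cambridge University Press.

Zhou, Q. (2010). On weight matrix and free energy models for sequence motif detection. \emph{J. Comput. Biol.} 17; arXiv:1001.0341.

Zhou, Q. and Liu, J.S. (2004). Modeling within-motif dependence for transcription factor binding site predictions. \emph{Bioinformatics} 20, 909--916.

\endgroup
\end{document}
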